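# SP-Hist: Score-Pooled Histograms for Minimax Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a density on $\mathbb R^d$ can be estimated when each sample comes with the value of the score function at that sample. From these data and four derivatives, score-debiased kernel density estimation (SD-KDE) attains mean integrated squared error $O(n^{-8/(d+8)})$. We introduce the **s**core-**p**ooled **hist**ogram (SP-Hist). It attains $O(n^{-8/(d+4)}+n^{-1})$ from the same data and the same number of derivatives when the support has finite volume. For every Hölder exponent $\beta>1$, we prove that the minimax rate is exactly $n^{-\min\{1,\,2\beta/(\beta+d)\}}$, with no logarithmic factor and no lower bound on the density. We also find the exact rates for unbounded supports and, when $\beta>2$, for scores with bounded error.

## 1 Introduction

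Kernel density estimation (KDE) recovers a density $p$ on $\mathbb R^d$ by smoothing an i.i.d. sample $X_1,\dots,X_n$. With a nonnegative kernel, its mean integrated squared error (MISE) is of order $n^{-4/(d+4)}$. If $p$ has $\beta$ derivatives, bias corrections improve this to $n^{-2\beta/(2\beta+d)}$. That rate is optimal when only the sample is observed (see Tsybakov, 2009).

Sometimes the score $s=\nabla\log p$ is observed as well, for instance as the force in a molecular simulation. Epstein et al. (2025) use it in SD-KDE, which moves each $X_i$ a short distance along $s(X_i)$ before smoothing. Their main theorem gives MISE $O(n^{-8/(d+8)})$ with exact scores. Later work made the method faster to compute and kept this rate (Epstein et al., 2026).

However, fourth-order kernels and data sharpening (Choi & Hall, 1999) reach the same order of bias with no oracle. With more derivatives, sharpening reaches any order (Hall & Minnotte, 2002). The SD-KDE rate therefore does not measure the information that the scores add.

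In this work we measure that information exactly. Scores reveal the *shape* of $p$ on any connected, well-sampled region, so the sample points are needed only to estimate the *mass* of the region. Our estimator learns the shape from the scores and pools counts over such regions. Its remaining error comes from features that hold about one sample point. These have width $h$ and height $h^\beta$, where $nh^{\beta+d}\approx1$.

We make three contributions.

1. We give an explicit estimator, Algorithm 1, built from local least squares and breadth-first search. Like SD-KDE, it is nonnegative and uses the score only at the sample points.
2. We find the minimax MISE for every dimension, every smoothness $\beta>1$ and a full scale of tail conditions (Theorem 1). With four derivatives and a support of finite volume, the exponent $8/(d+8)$ becomes $\min\{1,8/(d+4)\}$.
3. We find the minimax MISE when the scores carry bounded errors, which may be adversarial (Theorem 2).

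## 2 Method and Theoretical Results

Fix $\beta>1$, $\theta\in[0,1]$ and $L>0$, and let $k=\lceil\beta\rceil-1$. Let $\mathcal P=\mathcal P(\beta,\theta,L)$ be the set of densities $p\in C^k(\mathbb R^d)$ such that

$$
[p]_\beta:=\max_{|\alpha|=k}\ \sup_{x\ne y}\frac{|\partial^\alpha p(x)-\partial^\alpha p(y)|}{|x-y|^{\beta-k}}\le L,
\qquad \int p^\theta\le L .
$$

We set $0^0=0$, so $\theta=0$ bounds the volume of $\{p>0\}$. The choice $\theta=1$ places no restriction on the tails.

We observe $(X_i,S_i)_{i\le n}$, where $n\ge3$ and $|S_i-s(X_i)|\le\eta$. Exact scores correspond to $\eta=0$. We write $\mathrm{MISE}=\mathbb E\int(\hat p-p)^2$.

Split the data into three batches of size $m=\lfloor n/3\rfloor$, and rescale:

$$
h=m^{-1/(\beta+d)},\qquad Y_i=X_i/h,\qquad Z_i=hS_i,\qquad \zeta=h\eta .
$$

Let $N_j(F)$ count the points $Y_i$ of batch $j$ in a set $F$, and let $\langle g\rangle_F$ be the average of a function $g$ over $F$. A *cell* of side $\ell$ is a cube $\ell(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Two cells *touch* if their closures meet.

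The identity $\nabla p=sp$ is linear in $p$. We use it to define the *local shape* on a cell $F$ of side $\ell$:

$$
Q_F\in\operatorname*{arg\,min}_{\deg Q\le k,\ \langle Q\rangle_F=1}\ \ \sum_{i\in\text{batch 2},\ Y_i\in F}\frac{|\nabla Q(Y_i)-Z_iQ(Y_i)|^2}{1+\ell^2|Z_i|^2}.
$$

The minimum is over polynomials, and we take the minimizer of least $L^2(F)$ norm. For $\beta>2$, put

$$
\gamma=\frac{d+1}{\beta+d-1}<1,\qquad \delta=\frac{1-\gamma}{2},\qquad \rho(t)=\min\{t^{1/d},\,(t\zeta^2)^{-1/(d+2)}\}.
$$

For exact scores, $\rho(t)=t^{1/d}$.

> **Algorithm 1: Score-Pooled Histogram** ($\beta>2$)
>
> For each unit cell $D$, let $t=N_1(D)$. If $t=0$, set $\hat f=0$ on $D$. Otherwise:
>
> 1. **Refine.** Use the *fine cells* of side $\ell=1/\lceil t^{\gamma/d}\rceil$, both inside and outside $D$. Call a fine cell $F$ *active* if $N_2(F)\ge t^\delta$. Let $F_0$ maximize $N_2$ among the fine cells in $D$.
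> 2. **Pool.** From $F_0$, run breadth-first search through touching active cells to depth $J=\lceil\rho(t)/\ell\rceil$. Let $G$ be the union of the visited cells, including $F_0$. Break all ties lexicographically.
> 3. **Weight.** Set $w_{F_0}=1$. When $F'$ is a child of $F$ in the search tree, set $w_{F'}=w_F\langle Q_F\rangle_{F'}$.
> 4. **Normalize.** On $D$, let $\hat f$ be the truncation to $[0,t^2]$ of
> $$\tilde f=\frac{N_3(G)}{\ell^d\sum_{F\subset G}w_F}\cdot\frac{Q_D}{\langle Q_D\rangle_{F_0}} .$$
> Take $\tilde f=0$ if a denominator vanishes.
>
> Return $\hat p(x)=h^\beta\hat f(x/h)$.

Throughout, $c,C>0$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $\beta,d,\theta,L$.

**Theorem 1 (Minimax rate with exact scores).** *Let $d\ge1$, $\beta>1$, $\theta\in[0,1]$ and $\eta=0$, and put*

$$
\varepsilon_n=n^{-\min\left\{1,\ \frac{(2-\theta)\beta}{\beta+d}\right\}} .
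$$

*(a) There is a nonnegative estimator with $\sup_{p\in\mathcal P}\mathrm{MISE}\le C\varepsilon_n$. For $\beta>2$ it is Algorithm 1, which uses neither $\theta$ nor $L$. For $\beta\le2$ it is given in Appendix A.*

*(b) If $L\ge L_0(\beta,d)$, every estimator has $\sup_{p\in\mathcal P}\mathrm{MISE}\ge c\varepsilon_n$. This holds even if the estimator is given the entire score function.*

**Theorem 2 (Inexact scores).** *Let $\beta>2$ and $0\le\eta\le n^{-(\beta-1)/(2\beta+d)}$. Allow the errors $S_i-s(X_i)$ to depend arbitrarily on the whole sample, subject to the bound $\eta$. Then Algorithm 1 satisfies*

$$
\sup_{p\in\mathcal P}\mathrm{MISE}\le C\left(\varepsilon_n+\eta^{2d/(d+2)}n^{-2/(d+2)}\right).
$$

*If $L\ge L_0(\beta,d)$, no estimator has a smaller order of risk in the worst case over $p$ and the errors.*

Both theorems are proved in Section 4.

**Discussion.** For $\theta=0$, Theorem 1 says that scores halve the dimension in the classical exponent $2\beta/(2\beta+d)$, until the rate reaches $1/n$ at $\beta=d$. It also says that, in the worst case, the $n$ values used by SD-KDE are as informative as the whole score function.

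Theorem 2 interpolates between the new rate and the classical one. Errors $\eta\le n^{-1/2}$ do not change the rate. At the largest permitted $\eta$, the second term equals $n^{-2\beta/(2\beta+d)}$.

The estimate can be made to integrate to one at the same rate. First project it in $L^2$ onto the closed convex set $\{q\ge0,\ \int q\le1\}$, which contains $p$. Then spread any missing mass uniformly over a cube of volume $n$.

## 3 Examples

The comparisons in this section are analytic.

### 3.1 Four Derivatives

The bias expansion for SD-KDE is of fourth order, so we take $\beta=4$. For compactly supported densities, the exponents $a$ in $\mathrm{MISE}=O(n^{-a})$ are as follows.

| Method | Exponent | $d=4$ | $d=16$ |
|---|---|---|---|
| KDE | $4/(d+4)$ | $1/2$ | $1/5$ |
| SD-KDE | $8/(d+8)$ | $2/3$ | $1/3$ |
| Integration by parts ($d\ge3$, see Section 5) | $8/(d+6)$ | $4/5$ | $4/11$ |
| SP-Hist (optimal) | $\min\{1,8/(d+4)\}$ | $1$ | $2/5$ |

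For unbounded supports, Theorem 1 improves on $8/(d+8)$ whenever $\theta<8/(d+8)$. This covers all exponentially decaying tails. Remark 1 shows that some tail condition is needed for any improvement.

### 3.2 Gaussian Mixtures

Let $p=\mathcal N(0,I)$. Run SD-KDE with a Gaussian kernel, bandwidth $b$ and the prescribed step $b^2/2$. Its expectation is the density of $\mathcal N(0,(1+b^4/4)I)$. As $b\to0$, its MISE is therefore of exact order $b^8+1/(nb^d)$, which is at best $n^{-8/(d+8)}$.

Every finite mixture of nondegenerate Gaussians lies in $\mathcal P(d+2,\,2/(d+2),\,L)$ for some $L$. Algorithm 1 with $\beta=d+2$ thus has MISE $O(1/n)$ on such a mixture, in every dimension.

## 4 Proof of Theorems 1 and 2

Put $f(y)=h^{-\beta}p(hy)$ and $\mu(F)=\int_Ff$. Then $[f]_\beta\le L$ and $|Z_i-\nabla\log f(Y_i)|\le\zeta$. Moreover,

$$
\int f=m,\qquad \int f^\theta\le Lh^{-\beta\theta-d},\qquad \|\hat p-p\|_2^2=h^{2\beta+d}\|\hat f-f\|_2^2. \tag{1}
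$$

Each $N_j(F)$ is binomial with mean $\mu(F)$. Chernoff's bounds give

$$
\mathbb P\big(N_j(F)\notin[\tfrac12\mu(F),2\mu(F)]\big)\le2e^{-\mu(F)/8},\qquad
\mathbb P(N_j(F)\ge u)\le e^{-u/6}\ \text{ for }u\ge2\mu(F). \tag{2}
$$

### 4.1 Local Shapes

Let $F$ be a cube of side $\ell$, and let $3F$ be the closed concentric cube of side $3\ell$. Let $T_F$ be the degree-$k$ Taylor polynomial of $f$ at the center of $F$.

**Lemma 1.** *On $3F$,*

$$
|f-T_F|+\ell|\nabla(f-T_F)|\le C\ell^\beta,\qquad f+\ell|\nabla f|\le C(\langle f\rangle_F+\ell^\beta).
$$

*Proof.* The first bound is Taylor's theorem. By equivalence of norms on polynomials, $|T_F|+\ell|\nabla T_F|\le C\langle|T_F|\rangle_F$ on $3F$. Since $f\ge0$, we have $\langle|T_F|\rangle_F\le\langle f\rangle_F+C\ell^\beta$. ∎

Taking $\ell=1/h$ gives $\|f\|_\infty\le Ch^{-\beta}$. Taking $\ell=1$ gives a constant $B\ge2$ such that, for every $\tau\ge1$ and every unit cell $D$,

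$$
\mu(D)\le2\tau\quad\Longrightarrow\quad f+|\nabla f|\le B\tau\ \text{ on }D. \tag{3}
$$

The next lemma allows $f$ to vanish inside the cell, where the score is unbounded.

**Lemma 2.** *There is a constant $A_0\ge1$ with the following property. Let $F$ be a cell of side $\ell\le1$ with $\mu(F)\ge A_0$, and let $\zeta\le1/A_0$. Then*

$$
\sup_{3F}\left|Q_F-\frac f{\langle f\rangle_F}\right|\le C\xi,\qquad \xi:=\frac{\ell^{\beta+d}}{\mu(F)}+\ell\zeta,
$$

*on an event of probability at least $1-Ce^{-c\mu(F)}$. The event depends only on the positions of the points in batch 2.*

*Proof.* Note that $\xi\le2/A_0$. No constant below depends on $A_0$.

Map $F$ onto $I=[0,1)^d$ by a translation and a dilation, and write $\|\cdot\|$ for the $L^2(I)$ norm. The function $f/\langle f\rangle_F$ becomes a function $g$ with $\int_Ig=1$. Given $N=N_2(F)$, the points $y_i$ in $I$ are i.i.d. with density $g$. Their labels $z_i=\ell Z_i$ satisfy $|z_i-\nabla\log g(y_i)|\le\xi$.

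Let $P$ be the Taylor polynomial of $g$, shifted by a constant so that $\int_IP=1$. By Lemma 1,

$$
g+|\nabla g|\le C,\qquad |g-P|+|\nabla(g-P)|\le C\xi\qquad\text{on }3I. \tag{4}
$$

In particular, $P$ lies in a fixed compact set of polynomials with integral one.

*Step 1: the event.* For polynomials $q$ of degree at most $2k$, compactness gives $\int_Iq^2|P|\ge c\|q\|^2$. Since $g\ge|P|-C\xi$, we also have $\int_Iq^2g\ge c\|q\|^2$ when $A_0$ is large.

Apply Hoeffding's inequality to each entry of the empirical Gram matrix in a fixed polynomial basis, and apply (2) to $N$. With probability at least $1-Ce^{-c\mu(F)}$, we obtain $N\ge1$ and

$$
\frac1N\sum_iq(y_i)^2\ge c\|q\|^2\qquad\text{whenever }\deg q\le2k. \tag{5}
$$

*Step 2: the residuals.* Write $\mathcal R_i(u)=(\nabla u(y_i)-z_iu(y_i))/\sqrt{1+|z_i|^2}$. Then $|\mathcal R_i(g)|\le C\xi$, and $|\mathcal R_i(u)|\le|\nabla u(y_i)|+|u(y_i)|$ for every $u$. So (4) gives $|\mathcal R_i(P)|\le C\xi$.

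The polynomial $P$ is feasible in the problem defining $Q_F$. Hence $V=Q_F-P$ satisfies

$$
\int_IV=0,\qquad \frac1N\sum_i|\mathcal R_i(V)|^2\le C\xi^2. \tag{6}
$$

*Step 3: a Wronskian bound.* Let $W=P\nabla V-V\nabla P$. If $W$ vanishes identically, then $V/P$ is constant on some ball, so $V$ is a multiple of $P$. The conditions $\int_IV=0$ and $\int_IP=1$ then force $V=0$. By compactness in $P$ and in $V/\|V\|$, it follows that $\|W\|\ge c\|V\|$.

At the point $y_i$,

$$
W=g(\nabla V-z_iV)+V(gz_i-\nabla g)+(P-g)\nabla V-V\nabla(P-g).
$$

At that point we also have $|gz_i-\nabla g|\le C\xi$, and therefore $g\sqrt{1+|z_i|^2}\le C$. Thus $|W(y_i)|\le C|\mathcal R_i(V)|+C\xi\|V\|$.

Apply (5) to each component of $W$ and use (6). This gives

$$
\|V\|^2\le C\xi^2(1+\|V\|^2).
$$

For large $A_0$ we conclude that $\|V\|\le C\xi$. Equivalence of norms and (4) finish the proof. ∎

### 4.2 Level Sets

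For $\tau\in\{1,2,4,\dots\}$, define

$$
\Lambda_\tau=\{\tau/4\le f\le B\tau\},\qquad E_\tau=\{y:\operatorname{dist}(y,\Lambda_\tau)\le\tau^{1/\beta}\}.
$$

A point can lie in many of the sets $E_\tau$. The next lemma shows that these overlaps cost only a constant, which is why no logarithm appears in the rate.

**Lemma 3.** *For every $\vartheta\in[0,1]$, we have $\sum_\tau\tau^\vartheta|E_\tau|\le C\int f^\vartheta$.*

*Proof.* On $\{f>0\}$, define the length scale $\sigma=\min\{f^{1/\beta},\,f/|\nabla f|\}$. We claim that, for suitable constants,

$$
|E_\tau|\le C\,\big|\{f\ge c\tau,\ \ c\tau^{1/\beta}\le\sigma\le C\tau^{1/\beta}\}\big|. \tag{7}
$$

Each point belongs to the set on the right for only $O(1)$ dyadic values of $\tau$, and on that set $\tau^\vartheta\le Cf^\vartheta$. So (7) implies the lemma.

Let $F$ be a cell of side $r=a\tau^{1/\beta}$ that meets $\Lambda_\tau$, and put $M=\langle f\rangle_F$. Lemma 1 gives $\tau/4\le C(M+a^\beta\tau)$. Fix $a\le1$ small enough that this forces $M\ge c\tau$. Lemma 1 then gives $f+r|\nabla f|\le C_1M$ on $F$.

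Consequently $H=\{y\in F:f(y)\ge M/2\}$ has volume at least $|F|/(2C_1)$. On $H$ we have $f\ge c\tau$ and $\sigma\ge cr$. We now show that $\sigma\le Cr$ on at least half of $H$. Let $B'\ge2B$ be a large constant.

*Case $M\le B'\tau$.* Then $\sigma\le f^{1/\beta}\le Cr$ on all of $H$.

*Case $M>B'\tau$.* On $F$, the function $f$ takes a value at least $M$ and a value at most $B\tau\le M/2$. Hence $\sup_F|\nabla f|\ge cM/r$. Also $|\nabla(f-T_F)|\le Cr^{\beta-1}\le CM/(B'r)$. For large $B'$, it follows that $\sup_F|\nabla T_F|\ge cM/r$.

A polynomial of bounded degree is, in absolute value, at least a constant times its supremum on $F$ outside any prescribed fraction of $F$. This follows from compactness, because a nonzero polynomial has a null zero set. Apply it to $|\nabla T_F|^2$. We get $|\nabla T_F|\ge c_2M/r$ outside a set of volume $|F|/(4C_1)$, with $c_2$ independent of $B'$.

For large $B'$, we thus have $|\nabla f|\ge c_2M/(2r)$ on at least half of $H$. There $\sigma\le f/|\nabla f|\le Cr$.

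In both cases, the set on the right of (7) fills a fixed fraction of $F$. Finally, $|E_\tau|$ is at most $C$ times the total volume of the cells of side $r$ that meet $\Lambda_\tau$. This proves (7). ∎

We next use the following case of the Yomdin–Gromov algebraic lemma (Gromov, 1987; see Binyamini & Novikov, 2021, Theorem 1).

> Let $T$ be a real polynomial of degree at most $k$. Then $\{T\ge0\}\cap[0,1]^d$ is a union of at most $C(d,k)$ sets $\phi((0,1)^j)$, where $0\le j\le d$ and $\phi$ is a $C^1$ map whose first partial derivatives are bounded by one.

**Lemma 4.** *There are constants $c_*,C_*$ such that, for $0<R\le c_*\tau^{1/\beta}$, the set $\Lambda_\tau$ is covered by at most $C|E_\tau|R^{-d}$ sets, called pieces, with the following property. Any two points of a piece are joined by a path of length at most $C_*R$ along which $f\ge\tau/8$.*

*Proof.* For small $c_*$, every closed grid cube $F$ of side $R$ that meets $\Lambda_\tau$ lies in $E_\tau$. So there are at most $|E_\tau|R^{-d}$ such cubes. For small $c_*$ we also have $|f-T_F|\le\tau/16$ on each of them, and hence

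$$
\Lambda_\tau\cap F\subset\{T_F\ge3\tau/16\}\cap F\subset\{f\ge\tau/8\}.
$$

Rescale $F$ and apply the algebraic lemma to the middle set. The pieces are the images of the maps $\phi$, and the paths are images of segments. ∎

### 4.3 The Risk on One Cell

Let $\beta>2$, and let $\eta$ be as in Theorem 2. Then $\eta\le m^{-(\beta-2)/(2\beta+2d)}$, which means $\zeta^2\le h^\beta$. Hence there is a constant $c_0>0$ with $\rho(t)\ge c_0$ for $1\le t\le4\|f\|_\infty$.

Let $A$ be a sufficiently large constant power of two. For dyadic $\tau\ge A$, let $\mathcal D_\tau$ be the set of unit cells $D$ with $\tau\le\mu(D)<2\tau$. Fix $\tau$ with $\mathcal D_\tau\ne\emptyset$. Then $\tau\le Ch^{-\beta}$, so $\zeta^2\le C/\tau$ and $\zeta\le1/A_0$.

Put $\kappa=(\tau\rho(\tau)^d)^{-1/2}$. The definition of $\rho$ gives

$$
1/\tau\le\kappa\le C\tau^{-1/2},\qquad c_0\zeta\le\zeta\rho(\tau)\le\kappa. \tag{8}
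$$

For $t\in[\tau/2,4\tau]$ we have $\rho(t)\asymp\rho(\tau)$ and $\tau\ell^d\asymp\tau^{2\delta}$. We also have $J\ell\le C\rho(\tau)$ and $\ell^{\beta+d-1}\le t^{-1-1/d}$. Therefore

$$
J(\ell^{\beta+d}+\ell\zeta)\le C\rho(\tau)\,(\tau^{-1-1/d}+\zeta)\le C\kappa. \tag{9}
$$

**A good event.** Fix $D\in\mathcal D_\tau$, and let $t=N_1(D)$. Call a fine cell *nearby* if it is within $J$ touching steps of a fine cell in $D$. Let $\Omega_D$ be the event that all of the following hold:

- $t\in[\tau/2,4\tau]$, and the event of Lemma 2 holds for $D$;
- every nearby $F$ with $\mu(F)<t^\delta/2$ is inactive;
- every other nearby $F$ satisfies $\mu(F)/2\le N_2(F)\le2\mu(F)$ and the event of Lemma 2.

For $t$ in this range there are at most $(1/\ell+2J)^d\le C\tau^2$ nearby cells. Condition on batch 1, and use (2), Lemma 2 and a union bound. This gives

$$
\mathbb P(\Omega_D^c)\le C\tau^2e^{-c\tau^\delta}.
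$$

On $D$ we always have $|\hat f-f|\le t^2+B\tau$, and $\mathbb Et^8\le C\tau^8$. By Cauchy–Schwarz,

$$
\mathbb E\Big[\mathbf 1_{\Omega_D^c}\int_D(\hat f-f)^2\Big]\le C\tau^4\,\mathbb P(\Omega_D^c)^{1/2}\le C. \tag{10}
$$

Two facts hold on $\Omega_D$.

(i) *Every nearby cell $F$ containing a point with $f\ge\tau/8$ is active.* Indeed, Lemma 1 gives $\mu(F)\ge c\tau\ell^d\ge c\tau^{2\delta}\ge2t^\delta$ for large $A$.

(ii) *The root satisfies $\langle f\rangle_{F_0}\ge\tau/4$.* Some fine cell $F\subset D$ has $\langle f\rangle_F\ge\tau$. This cell is active by (i), so $F_0$ is active too. Then $\mu(F_0)\ge N_2(F_0)/2\ge N_2(F)/2\ge\mu(F)/4$.

**The weights.** We work on $\Omega_D$. Let $F'$ be a child of $F$ in the search tree. Both cells are active, so both have mass at least $t^\delta/2\ge A_0$. Since $F'\subset3F$, Lemma 2 gives

$$
\langle Q_F\rangle_{F'}=\frac{\mu(F')}{\mu(F)}+O(\ell^{\beta+d}+\ell\zeta).
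$$

Since $F\subset3F'$, Lemma 1 gives $\mu(F)\le C\mu(F')$. The error above is therefore also a relative error of the same order.

Multiply along at most $J$ edges and use (9), noting that $\kappa$ is small for large $A$. We obtain

$$
w_F=\frac{\mu(F)}{\mu(F_0)}(1+O(\kappa)),\qquad \ell^d\sum_{F\subset G}w_F=\frac{\mu(G)}{\langle f\rangle_{F_0}}(1+O(\kappa)).
$$

Lemma 2 for $D$ and (8) give $\mu(D)Q_D=f+O(\tau\kappa)$ on $D$. By (ii), it follows that $\mu(D)\langle Q_D\rangle_{F_0}=\langle f\rangle_{F_0}(1+O(\kappa))$. Hence

$$
\tilde f=\frac{N_3(G)}{\mu(G)}\,\big(f+O(\tau\kappa)\big)\qquad\text{on }D.
$$

Since $0\le f\le B\tau\le t^2$ on $D$, truncation does not increase the error. So, for every admissible choice of score errors,

$$
|\hat f-f|\le C\tau\left(\left|\frac{N_3(G)}{\mu(G)}-1\right|+\kappa\right)\qquad\text{on }D. \tag{11}
$$

**The mass of the pool.** Apply Lemma 4 with $R=c\min\{\rho(\tau),\tau^{1/\beta}\}$. Take $c\le c_*$ small enough that $C_*R\le\rho(t)/2$ for all $t\in[\tau/2,4\tau]$. The resulting pieces are deterministic and do not depend on $D$.

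Call a piece $U$ *linked* to a cell $D'\in\mathcal D_\tau$ if $U\cap\Lambda_\tau\cap D'\neq\emptyset$. By (3), every cell of $\mathcal D_\tau$ meets $\Lambda_\tau$, so it is linked to some piece. Let $\nu(U)$ be the number of cells linked to $U$. Let $\nu_D$ be the minimum of $\nu(U)$ over the pieces linked to $D$. Double counting gives

$$
\sum_{D\in\mathcal D_\tau}\frac1{\nu_D}\le\sum_U\ \sum_{D\text{ linked to }U}\frac1{\nu(U)}\le C|E_\tau|R^{-d}. \tag{12}
$$

We claim that, on $\Omega_D$,

$$
\mu(G)\ge c\tau\nu_D. \tag{13}
$$

By (ii) and (3), $F_0$ contains a point $y_0\in\Lambda_\tau$. Let $U$ be a piece containing $y_0$. It is linked to $D$.

For each $D'$ linked to $U$, choose $y'\in U\cap\Lambda_\tau\cap D'$ and put

$$
O_{D'}=\{y\in D':|y-y'|\le b\},\qquad b=\min\{1/(8B),\,c_0/2\}.
$$

These sets are disjoint and convex, and each has volume at least $c$. By (3), $f\ge\tau/8$ on each of them.

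Every point of $O_{D'}$ is thus joined to $y_0$ by a path in $\{f\ge\tau/8\}$ of length at most $C_*R+b\le\rho(t)\le J\ell$. Cut this path into $J$ arcs of length at most $\ell$. Consecutive endpoints lie in equal or touching fine cells. These cells are nearby, and they are active by (i). Hence $O_{D'}\subset G$ for all $\nu(U)$ cells $D'$, which proves (13).

**The bound for one cell.** Both $\Omega_D$ and $G$ depend only on the positions in batches 1 and 2. Given those positions, $N_3(G)$ has mean $\mu(G)$ and variance at most $\mu(G)$. Combining (10), (11) and (13) gives

$$
\mathbb E\int_D(\hat f-f)^2\le C\left(1+\frac{\tau}{\rho(\tau)^d}+\frac\tau{\nu_D}\right). \tag{14}
$$

### 4.4 Summing over Cells

Each $D\in\mathcal D_\tau$ meets $\Lambda_\tau$ and has diameter $\sqrt d\le\tau^{1/\beta}$. Thus $\#\mathcal D_\tau\le|E_\tau|$. By (12) and (14),

$$
\sum_{D\in\mathcal D_\tau}\mathbb E\int_D(\hat f-f)^2\le C|E_\tau|\left(1+\tau^{1-d/\beta}+\tau(\tau\zeta^2)^{d/(d+2)}\right). \tag{15}
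$$

On a cell with $\mu(D)<A$, we have $f\le C$ by (3), and $\mathbb Et^4\le C\mu(D)$. Its risk is therefore at most $C\mu(D)\le C\int_Df^\theta$. By (1), these cells contribute at most $Ch^{-\beta\theta-d}$ in total.

Now sum (15) over dyadic $\tau$ with $A\le\tau\le Ch^{-\beta}$. In this range,

$$
1+\tau^{1-d/\beta}\le C\tau^\theta\max\{1,h^{\beta\theta+d-\beta}\}.
$$

Use Lemma 3 with $\vartheta=\theta$ for these two terms, and with $\vartheta=1$ for the last term of (15). This yields

$$
\mathbb E\|\hat f-f\|_2^2\le C\left(h^{-\beta\theta-d}+h^{-\beta}+m\,(h^{2-\beta}\eta^2)^{d/(d+2)}\right).
$$

Multiply by $h^{2\beta+d}$ and recall that $h^{\beta+d}=1/m$:

$$
\mathrm{MISE}\le C\left(m^{-(2-\theta)\beta/(\beta+d)}+m^{-1}+\eta^{2d/(d+2)}m^{-2/(d+2)}\right).
$$

This proves the upper bounds of both theorems for $\beta>2$. Appendix A treats $1<\beta\le2$.

### 4.5 Lower Bounds

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $p_0$ be a density. Let $g_1,\dots,g_M$ have disjoint supports, zero integrals and equal $L^2$ norms, and suppose that

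$$
|g_j|\le p_0/2,\qquad n\int g_j^2/p_0\le C.
$$

For $\omega\in\{\pm1\}^M$, put $p_\omega=p_0+\sum_j\omega_jg_j$. If $\omega$ and $\omega'$ differ only in coordinate $j$, the Kullback–Leibler divergence between the laws of the two samples is at most $8n\int g_j^2/p_0\le C$. Every estimator based on $X_1,\dots,X_n$ therefore satisfies

$$
\max_\omega\mathrm{MISE}\ge cM\|g_1\|_2^2. \tag{16}
$$

The same bound holds when the $S_i$ are values of a function that does not depend on $\omega$.

Fix a smooth density $\psi$ with compact support in $(0,1)^d$. A sum of smooth bumps supported in the interiors of disjoint cubes has Hölder seminorm at most twice the largest individual seminorm.

**Many small modes.** Let $r=n^{-1/(\beta+d)}$ and $M=\lfloor r^{-\beta\theta-d}/2\rfloor\le n/2$. Place $2M$ bumps $\psi_j=r^\beta\psi((\cdot-x_j)/r)$ in disjoint cubes outside $[0,1]^d$. Each has mass $1/n$. Set

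$$
p_0=\sum_{j=1}^{2M}\psi_j+\Big(1-\frac{2M}n\Big)\psi,\qquad g_j=\frac{\psi_{2j-1}-\psi_{2j}}2 .
$$

Then $[p_\omega]_\beta$ is bounded, and $\int p_\omega^\theta$ is at most a constant times $Mr^{\beta\theta+d}+1\le2$. These constants depend only on $\beta$ and $d$, so $p_\omega\in\mathcal P$ for $L\ge L_0$.

Multiplying a bump by a constant does not change its score. Hence all the $p_\omega$ have the same support and the same score function. Since $n\int g_j^2/p_0=1/2$, (16) gives the lower bound $cMr^{2\beta+d}\ge cn^{-(2-\theta)\beta/(\beta+d)}$, provided $M\ge1$.

**Two large modes.** Let $\psi'$ be a translate of $\psi$ to another unit cube. Take $p_0=(\psi+\psi')/2$, $M=1$ and $g_1=(\psi-\psi')/(4\sqrt n)$. The score again does not depend on $\omega$, and (16) gives $c/n$. This also covers the bounded range of $n$ for which $M=0$ above. Theorem 1(b) follows.

**Inexact scores.** We may assume $\eta\ge n^{-1/2}$, since otherwise the second term in Theorem 2 is at most $1/n$. Let $p_0$ be a fixed smooth, compactly supported density that equals a positive constant on $[0,1]^d$.

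Put $r=(n\eta^2)^{-1/(d+2)}\le1$. In $M=\lfloor1/r\rfloor^d$ disjoint subcubes of $[0,1]^d$, place

$$
g_j=a\eta r\,(\partial_1\psi)((\cdot-x_j)/r),
$$

where $a$ is a small constant. The assumed bound on $\eta$ is equivalent to $\eta\le r^{\beta-1}$, so $p_\omega\in\mathcal P$ for $L\ge L_0$.

For small $a$, we have $|g_j|\le p_0/2$, and the score of every $p_\omega$ is within $\eta$ of the score of $p_0$. Thus $S_i=\nabla\log p_0(X_i)$ is admissible for all $\omega$. Finally, $n\int g_j^2/p_0\le Cn\eta^2r^{d+2}=C$. So (16) gives the lower bound $c\eta^2r^2=c\eta^{2d/(d+2)}n^{-2/(d+2)}$. Together with Theorem 1(b), this proves Theorem 2. ∎

**Remark 1 (A tail condition is needed).** In the first construction, take instead $r=n^{-1/(d+8)}$, $\psi_j=r^8\psi((\cdot-x_j)/r)$ and $M=\lfloor n/2\rfloor$. Each bump still has mass $1/n$. The $p_\omega$ are bounded in $C^4$ and in the Sobolev space $H^4$, and (16) gives $cn^{-8/(d+8)}$. So under these smoothness assumptions alone, no estimator improves uniformly on the SD-KDE rate.

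**Remark 2 (Positive densities).** If $\theta>0$ and the scores are seen only at the samples, the bound $c\varepsilon_n$ persists for strictly positive densities. Choose a compact set $\Sigma\subset\{p_0>0\}$ that carries almost all the mass. Let $u$ be a smooth density with Gaussian tails whose zero set is $\Sigma$. Then $(1-\epsilon)p_\omega+\epsilon u$ is positive and has the same score as $p_\omega$ on $\Sigma$. Choose $\Sigma$ first and $\epsilon$ second. The changes in the law of the data (in total variation), in the density (in $L^2$) and in the class constants can then all be made arbitrarily small.

## 5 Additional Discussion

**Connections to force-based estimators.** The closest precedent for Algorithm 1 is the fractional identity of Zhang & Ma (2012). They divide the count in a window by an integral of density ratios obtained from the mean force, and they choose the window by a heuristic error balance. Our step 4 uses the same identity. What we add is the local fit that tolerates zeros of $p$, the windows that follow the superlevel sets of $p$, and the minimax analysis.

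A second family of estimators integrates by parts (Adib & Jarzynski, 2005; Malliavin & Thalmaier, 2006; Kohatsu-Higa & Yasuda, 2008). To compare rates, let $K$ be a smooth, compactly supported kernel, and write $K_u=u^{-d}K(\cdot/u)$. Differentiating in $u$ gives

$$
K_b=K_\rho+\nabla\cdot\Gamma,\qquad \Gamma(y)=y\int_b^\rho K_u(y)\,\frac{du}u. \tag{17}
$$

Take $\rho=1$. Then the sample average of $K_1(x-X_i)+\Gamma(x-X_i)\cdot s(X_i)$ has mean $(K_b*p)(x)$. If $d\ge3$ and the Fisher information is finite, its integrated variance is $O(b^{2-d}/n)$. A fourth-order kernel then gives the rate $n^{-8/(d+6)}$ listed in Section 3, which Theorem 1 strictly improves.

Derivative data are also known to speed up regression (Hall & Yatchew, 2007) and Monte Carlo integration (Oates et al., 2019).

**Origins of the proof techniques.** Scores are known to be blind to the weights of separated modes (Wenliang & Kanagawa, 2020). Our lower bound applies this fact to many small modes, and our upper bound shows that nothing else costs more.

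Counting the features of a smooth function through its Taylor polynomials goes back to Yomdin (1983). The height $n^{-\beta/(\beta+d)}$ already appears as a threshold in estimation without scores (Patschkowski & Rohde, 2016). Our tail condition is a variant of the tail dominance condition of Goldenshluger & Lepski (2014). At $\theta=1$, our exponent agrees with their exponent for estimation without scores.

## 6 Conclusion

Observing the score at the sample points changes the minimax rate of density estimation. On Hölder classes with supports of bounded volume, the rate improves from $n^{-2\beta/(2\beta+d)}$ to $n^{-\min\{1,2\beta/(\beta+d)\}}$. In particular, the data used by SD-KDE allow the rate $n^{-8/(d+4)}+n^{-1}$ with four derivatives, and no better rate is possible.

**Limitations.** Algorithm 1 needs $\beta$ and the error bound $\eta$. Its constants may grow rapidly with $d$, and we have not tested it numerically. Theorem 2 concerns bounded worst-case errors, so it does not give the rate for independent score noise. The lower bounds are worst-case statements, and smaller classes of densities may allow faster rates.

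## Appendix A: The Case $1<\beta\le2$

Here $\eta=0$, and we keep the notation of Section 4. The estimator combines (17) with a local exponential tilt.

Taylor's theorem gives $0\le f(y)-u|\nabla f(y)|+Cu^\beta$ for all $u>0$. Optimizing over $u$ gives the classical bound $|\nabla f|\le Cf^{1-1/\beta}$. Hence $f^{1/\beta}$ is $C$-Lipschitz.

**The estimator.** Fix a smooth probability density $K$ supported in the unit ball, and a small constant $a=a(\beta,d,L)$. On a unit cell $D$ with $t=N_1(D)=0$, set $\hat f=0$.

Otherwise, let $v$ be the label $Z_i$ of the first point of batch 1 in $D$. Put $\rho=\max\{1,at^{1/\beta}\}$, and define $\Gamma$ by (17) with $b=1$. For $x\in D$, let $\hat f(x)$ be the truncation to $[0,t^2]$ of

$$
\tilde f(x)=\sum_{i\in\text{batch 2}}e^{-v\cdot(Y_i-x)}\big[K_\rho(Y_i-x)-\Gamma(Y_i-x)\cdot(Z_i-v)\big].
$$

Return $\hat p=h^\beta\hat f(\cdot/h)$. Note that $\Gamma$ vanishes for $|y|>\rho$, and that $|\Gamma(y)|\le C(1+|y|)^{1-d}$.

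**Local bounds.** Let $D\in\mathcal D_\tau$ with $\tau\ge A$. As in (10), the event $t\notin[\tau/2,4\tau]$ contributes at most $C$ to the risk on $D$. We therefore condition on batch 1 with $t\in[\tau/2,4\tau]$.

Choose $a$ small and then $A$ large. Then $\rho\asymp\tau^{1/\beta}$, and $f\asymp\tau$ on the convex set $D^+$ of points within distance $\rho$ of $D$. On $D^+$, the field $z=\nabla\log f$ satisfies $|z|\le C\tau^{-1/\beta}$ and

$$
|z(y)-z(y')|\le C\tau^{-1}|y-y'|^{\beta-1}+C\tau^{-2/\beta}|y-y'|\le C\tau^{-1}|y-y'|^{\beta-1}.
$$

The last step uses $\operatorname{diam}D^+\le C\tau^{1/\beta}$. For $x\in D$ and $|y|\le\rho$, it follows that

$$
|v\cdot y|\le C,\qquad |z(x+y)-v|\le C\tau^{-1}(1+|y|)^{\beta-1}. \tag{18}
$$

**Bias.** Put $g(y)=e^{-v\cdot y}f(x+y)$. Then $g(0)=f(x)$, and $\nabla g(y)=g(y)(z(x+y)-v)$ for $|y|\le\rho$. By (17), the conditional mean of $\tilde f(x)$ is

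$$
\int(K_\rho\, g-\Gamma\cdot\nabla g)=\int Kg.
$$

By (18), $|\nabla g|\le C$ on the unit ball. The bias is therefore at most $C$.

**Variance.** By (18), the conditional variance is at most

$$
C\tau\rho^{-d}+\frac C\tau\int_0^\rho(1+u)^{2\beta-d-1}\,du
\le C\tau\rho^{-d}+\frac{C\rho^\beta}\tau\max\{1,\rho^{\beta-d}\}
\le C(1+\tau^{1-d/\beta}).
$$

Truncation does not increase the error, because $f\le B\tau\le t^2$ on $D$. So the risk on $D$ is at most $C(1+\tau^{1-d/\beta})$, and (15) holds with $\zeta=0$. The rest of Section 4.4 uses only (1), the truncation and Lemmas 1 and 3, all of which are valid for every $\beta>1$. This completes the proof of Theorem 1(a). ∎
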